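\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the stochastic maximum principle\\
with a stopping time cost functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We give a short proof of S.~Yang's maximum
principle for a controlled diffusion with a general control domain and a cost
paid at a discretised stopping time. The proof applies It\^o's formula once
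and uses no variational equation. It works for any given stopping time in
$[0,T]$, so the discretisation is not needed. The state coefficients are
Lipschitz in the state and bounded at the origin, uniformly in the control,
and the second derivatives of the data have polynomial growth. The last
condition is absent from Yang's statement. It is weaker than the boundedness
assumed in the estimates that the original proof quotes, and an example shows
that the statement is false if no growth condition is imposed. Finitely many
inequality constraints in expectation are also treated.

\medskip
\noindent\textbf{Keywords}: stochastic maximum principle; stopping time;
spike variation; adjoint equations

\medskip
\noindent\textbf{MSC2020}: 93E20; 49K45; 60H10

\section{Introduction}

Consider the controlled stochastic differential equation
\begin{equation}\label{state}
X^u(t)=x_0+\int_0^t b(X^u(s),u(s))\,ds+\int_0^t\sigma(X^u(s),u(s))\,dW(s)
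\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T f(X^u(t),u(t))\,dt+\Psi(X^u(\tau))\Big],
\end{equation}
where $\tau\le T$ is a stopping time that does not depend on the control.

For $\tau=T$, local necessary conditions go back to Bismut \cite{Bi} and
Bensoussan \cite{Be}, and the maximum principle for a nonconvex control domain
is due to Peng \cite{P}; see also \cite[Chapter 3]{YZ}. Yang
\cite[Theorem 3.1]{Y} extended it to the cost in which $\tau$ is rounded up to
a finite grid. That proof follows Peng's scheme. It introduces two variational
equations, uses four estimates for their solutions and the approximation
errors, and removes the solutions again by two duality computations on each
grid interval.

Other routes are known for $\tau=T$. The closest to ours is that of Mou and
Yong \cite{MY}. They represent the difference of two costs through the
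Hamiltonian and adjoint processes, and derive a variational formula along a
suitably chosen family of spike variations (see also the account in
\cite[Section 1]{MMT}). Ji and Xu \cite{JX} and Ji and Liu \cite{JL} estimate
cost differences through both adjoint processes in order to study successive
approximations; \cite{JL} uses bounded Lipschitz second derivatives and BMO
estimates. Ma, Meng and Tang \cite{MMT}, who also allow jumps, follow another
idea of Peng and avoid expanding the state by applying the It\^o--Wentzell
formula to the conditional cost, viewed as a random field. Their construction
of this field needs stochastic flows, a backward stochastic partial
differential equation, and a number of derivatives that grows with the
dimension.

We take from these works the idea of starting from an exact formula for the
cost difference. The simplification lies in what has to be done afterwards.
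Let $(\bar u,\bar X)$ be an optimal pair, let $p$ and $P$ be its adjoint
processes, and let $\xi=X^u-\bar X$. Apart from the difference of the running
costs, the drift of
\[
\ip{p}{\xi}+\tfrac12\ip{P\xi}{\xi}
\]
is an explicit scalar function $F(t,\xi,u)$. The adjoint equations say that
$F(t,x,\bar u(t))=o(|x|^2)$, and the maximum principle says that
$F(t,0,v)\le0$. The elementary bound $\xi=O(\sqrt\varepsilon)$ for a spike of
length $\varepsilon$, together with dominated convergence, leads from the first
statement to the second. No equation is introduced beyond those in the
statement of the theorem. We need neither Lebesgue points nor specially
constructed spike sets, and the stopping time contributes only one jump to
It\^o's formula.

Section 2 states the problem and the assumptions. These include polynomial
growth of the second derivatives, which is not printed in \cite{Y};
Remark \ref{rem} explains this point. Section 3 proves the maximum principle.
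Section 4 deduces the version with constraints and gives an example showing
that a growth condition is needed. Section 5 is a brief conclusion.

\section{The optimal control problem}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb P)$, with augmented natural filtration $(\cF_t)$. Fix
$T>0$, a stopping time $\tau$ with values in $[0,T]$, and a nonempty subset
$U$ of a Euclidean space. The coefficients are
\[
b,\sigma^1,\dots,\sigma^d:\R^m\times U\to\R^m,\qquad
f:\R^m\times U\to\R,\qquad \Psi:\R^m\to\R,
\]
and $\sigma=(\sigma^1,\dots,\sigma^d)$. For use in Section 4, we allow
$\Psi(x)$ to be an $\cF_\tau$-measurable random variable for each $x$.

\begin{assumption}\label{A1}
The functions $b,\sigma,f,\Psi$ are twice differentiable in $x$. They and
these derivatives are continuous in $(x,u)$. The functions $b(0,u)$,
$\sigma(0,u)$, $b_x(x,u)$ and $\sigma_x(x,u)$ are bounded.
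\end{assumption}

\begin{assumption}\label{A2}
There are constants $c>0$ and $k\ge1$ such that $b_{xx}$, $\sigma_{xx}$,
$f_{xx}$, $\Psi_{xx}$, and also $f_x$, $\Psi_x$, $\Psi$, are bounded in norm
by $c(1+|x|)^k$.
\end{assumption}

For every progressively measurable $U$-valued process $u$, equation
\eqref{state} has a unique solution, and
\begin{equation}\label{mom}
\E\sup_{t\le T}|X^u(t)|^r\le C_r,\qquad r\ge2,
\end{equation}
with $C_r$ independent of $u$ \cite[Chapter 1]{YZ}. Let $\cU$ be the set of
these $u$ for which $\E\int_0^T(|u(t)|^2+|f(0,u(t))|)\,dt<\infty$. By
\eqref{mom} and the bound on $f_x$, the condition on $f(0,u)$ just says that
the running cost is integrable. The set $\cU$ contains the constant controls
and is stable under pasting along progressively measurable sets. If $\bar u$
minimises \eqref{cost} over $\cU$ and $\bar X=X^{\bar u}$, we call
$(\bar u,\bar X)$ an optimal pair.

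Fix $\bar u\in\cU$. A \emph{spike variation of size} $\varepsilon>0$ is a pair
$(u,I)$, where $I\subset[0,T]$ is a Borel set of measure $\varepsilon$ and
$u\in\cU$ satisfies $u(t)=\bar u(t)$ for $t\notin I$. We write
\[
\xi=X^u-\bar X,\qquad M=1+\sup_{t\le T}|\bar X(t)|+\sup_{t\le T}|X^u(t)|.
\]
Constants $C$ never depend on $(u,I)$. Besides \eqref{mom}, we need only the
following standard estimate of the state.

\begin{lemma}\label{L1}
Under Assumption \ref{A1}, $\E\sup_{t\le T}|\xi(t)|^r\le C_r\varepsilon^{r/2}$
for every $r\ge2$.
\end{lemma}

\begin{proof}
We have $\xi(0)=0$ and $d\xi=\Delta b\,dt+\Delta\sigma\,dW$, where
$\Delta b=b(X^u,u)-b(\bar X,\bar u)$ and $\Delta\sigma$ is defined likewise.
By Assumption \ref{A1},
\begin{equation}\label{lip}
|\Delta b|+|\Delta\sigma|\le C(|\xi|+M1_I).
\end{equation}
The Burkholder--Davis--Gundy and H\"older inequalities and \eqref{mom} give
\[
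\E\sup_{s\le t}|\xi(s)|^r
\le C\,\E\Big(\int_0^t|\xi|^2ds+M^2\varepsilon\Big)^{r/2}
\le C\int_0^t\E|\xi(s)|^r\,ds+C\varepsilon^{r/2}.
\]
Gronwall's inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem}
(a) Theorem 3.1 of \cite{Y} concerns the grid $t_i=iT/n$ and the terminal cost
\[
\sum_{i=1}^n\Psi(X^u(t_i))1_{A_i},\qquad
A_i=\{t_{i-1}\le\tau<t_i\}\ \ (i<n),\qquad A_n=\{t_{n-1}\le\tau\}.
\]
Since $A_i\in\cF_{t_i}$, the variable $\tau^n=\sum_it_i1_{A_i}$ is a stopping
time, and this cost equals $\Psi(X^u(\tau^n))$. It is thus a special case of
\eqref{cost}.

(b) The hypotheses of \cite{Y} imply Assumption \ref{A1}. In particular,
Assumption 2.2 there, applied to constant controls, bounds $b(0,u)$ and
$\sigma(0,u)$. No bound on second derivatives is printed in \cite{Y}, but the
proof relies on \cite[Lemma 1]{P}, in whose setting they are bounded. We ask
only for polynomial growth. With no growth condition the theorem is false
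(Example \ref{ex}).

The other bounds in Assumption \ref{A2} are then automatic in the setting of
\cite{Y}. There $\Psi$ is deterministic and Lipschitz, $f$ is uniformly
continuous, and for unit vectors $e$ Taylor's formula gives
\[
|\ip{f_x(x,u)}{e}|\le|f(x+e,u)-f(x,u)|+\sup_{|y-x|\le1}|f_{xx}(y,u)|.
\]
\end{remark}

\section{Stochastic maximum principle}

Fix $\bar u\in\cU$. The Hamiltonian is
\[
H(x,u,p,q)=\ip{p}{b(x,u)}+\sum_{j=1}^d\ip{q^j}{\sigma^j(x,u)}-f(x,u).
\]
Derivatives of $b,\sigma,f,H$ written without arguments are evaluated along
$(\bar X(t),\bar u(t),p(t),q(t))$, and those of $\Psi$ at $\bar X(\tau)$. The
first- and second-order adjoint equations are
\begin{align}
p(t)&=-\Psi_x1_{\{t\le\tau\}}+\int_t^TH_x\,ds-\int_t^Tq\,dW,\label{adj1}\\
P(t)&=-\Psi_{xx}1_{\{t\le\tau\}}+\int_t^TG\,ds-\int_t^TQ\,dW,\label{adj2}
\end{align}
where
\[
G=H_{xx}+b_x^\top P+Pb_x+\sum_{j=1}^d
\big[(\sigma^j_x)^\top P\sigma^j_x+(\sigma^j_x)^\top Q^j+Q^j\sigma^j_x\big].
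\]
For the stopping time $\tau^n$, these are the equations of \cite{Y} in
integral form. Indeed, the jump conditions become
$p(t_i)=p(t_i^+)-\Psi_x(\bar X(t_i))1_{A_i}$ and
$P(t_i)=P(t_i^+)-\Psi_{xx}(\bar X(t_i))1_{A_i}$, with $p(T^+)=0$ and
$P(T^+)=0$.

To solve them, recall the basic existence theorem \cite[Theorem 5.1]{EPQ}. Let
$r\ge2$. Let $g(t,y,z)$ be progressively measurable and uniformly Lipschitz in
$(y,z)$, and let $\zeta$ be $\cF_T$-measurable. If $\zeta$ and
$(\int_0^T|g(t,0,0)|^2dt)^{1/2}$ are in $L^r$, then
$Y(t)=\zeta+\int_t^Tg(s,Y,Z)\,ds-\int_t^TZ\,dW$ has a unique adapted solution
with $\sup_t|Y(t)|$ and $(\int_0^T|Z|^2dt)^{1/2}$ in $L^r$.

The process $\Psi_x1_{\{t>\tau\}}$ is adapted, and the substitution
$Y=p-\Psi_x1_{\{t>\tau\}}$ puts \eqref{adj1} in this form, with $r=4$. Then
$\E\int_0^T|H_{xx}|^2dt<\infty$ by Assumption \ref{A2}, \eqref{mom} and the
Cauchy--Schwarz inequality. The same substitution now solves \eqref{adj2} in
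the space of symmetric matrices, with $r=2$. So both equations have unique
square-integrable solutions, and
\[
K:=1+|p|+|q|+|P|+|Q|\in L^2([0,T]\times\Omega).
\]

For $v\in U$, put
$\delta\sigma^j=\sigma^j(\bar X(t),v)-\sigma^j(\bar X(t),\bar u(t))$ and
\begin{equation}\label{h}
h(t,v)=H(\bar X(t),v,p(t),q(t))-H(\bar X(t),\bar u(t),p(t),q(t))
+\frac12\sum_{j=1}^d\ip{P(t)\delta\sigma^j}{\delta\sigma^j}.
\end{equation}
Then $h(t,\bar u(t))=0$, and $h(t,u(t))$ is integrable on $[0,T]\times\Omega$
for each $u\in\cU$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that
$(\bar u,\bar X)$ is an optimal pair for \eqref{cost}. Let $(p,q)$ and $(P,Q)$
be the solutions of \eqref{adj1} and \eqref{adj2}. Then, outside one
$dt\otimes d\mathbb P$-null set,
\begin{equation}\label{mp}
h(t,v)\le0\qquad\text{for all }v\in U.
\end{equation}
\end{theorem}

For $\tau^n$ this is the conclusion of \cite[Theorem 3.1]{Y}. There too the
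inequality has to be read almost everywhere, since $\bar u$ and $q$ are
determined only up to null sets. The work is done in the next lemma, which
does not use optimality.

\begin{lemma}\label{L2}
Under Assumptions \ref{A1} and \ref{A2}, for every fixed $\bar u\in\cU$,
\[
J(u)-J(\bar u)=-\E\int_Ih(t,u(t))\,dt+o(\varepsilon)
\qquad(\varepsilon\to0),
\]
uniformly over the spike variations $(u,I)$ of size $\varepsilon$.
\end{lemma}

\begin{proof}
We suppress the arguments $p(t),q(t)$ of $H$. For $x\in\R^m$, $v\in U$ and
$\varphi=b,\sigma^j,f,H$, write
$\Delta\varphi=\varphi(\bar X(t)+x,v)-\varphi(\bar X(t),\bar u(t))$, and define
\[
F(t,x,v)=\Delta H+\ip{Px}{\Delta b}
+\sum_j\ip{Q^jx+\tfrac12P\Delta\sigma^j}{\Delta\sigma^j}
-\ip{H_x}{x}-\tfrac12\ip{Gx}{x}.
\]
For each fixed $(t,\omega)$,
\begin{equation}\label{key}
F(t,0,v)=h(t,v),\qquad F(t,x,\bar u(t))=o(|x|^2)\quad(x\to0).
\end{equation}
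The first relation is \eqref{h}. For the second, insert
$\Delta H=\ip{H_x}{x}+\frac12\ip{H_{xx}x}{x}+o(|x|^2)$,
$\Delta b=b_xx+o(|x|)$ and $\Delta\sigma^j=\sigma^j_xx+o(|x|)$. The quadratic
terms cancel by the definition of $G$.

\emph{Step 1: It\^o's formula.} From now on the differences $\Delta\varphi$ and
$\delta\sigma^j$ are taken at $(x,v)=(\xi(t),u(t))$. Let
\[
V(t)=\ip{p(t^+)}{\xi(t)}+\tfrac12\ip{P(t^+)\xi(t)}{\xi(t)},
\]
where $p(T^+)=0$ and $P(T^+)=0$. Then $V(0)=V(T)=0$. The only jump of $V$ is
at $\tau$, and it equals
$\ip{\Psi_x}{\xi(\tau)}+\frac12\ip{\Psi_{xx}\xi(\tau)}{\xi(\tau)}$. Apart from
this jump,
\[
dV=\big[F(t,\xi,u)+\Delta f\big]dt
+\sum_j\big[\ip{q^j+\tfrac12Q^j\xi}{\xi}+\ip{p+P\xi}{\Delta\sigma^j}\big]dW^j.
\]
The last integrands are bounded by $CKM^2$, and
$\E[M^2(\int_0^TK^2dt)^{1/2}]<\infty$. So the stochastic integrals have mean
zero, by the Burkholder--Davis--Gundy inequality. Taking expectations gives
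\begin{equation}\label{exact}
J(u)-J(\bar u)=-\E\int_Ih(t,u(t))\,dt-\E\int_0^TR(t)\,dt+\E S,
\end{equation}
where
\begin{align*}
R(t)&=F(t,\xi(t),u(t))-F(t,0,u(t)),\\
S&=\Psi(X^u(\tau))-\Psi(\bar X(\tau))-\ip{\Psi_x}{\xi(\tau)}
-\tfrac12\ip{\Psi_{xx}\xi(\tau)}{\xi(\tau)}.
\end{align*}
Both remainders are integrable by the bounds in the next step.

\emph{Step 2: the remainders are $O(\varepsilon)$.} Taylor's formula at
$\bar X(t)$ and the equality $u=\bar u$ off $I$ give
\[
|H(X^u,u)-H(\bar X,u)-\ip{H_x}{\xi}|\le CKM^k(|\xi|^2+|\xi|1_I).
\]
The other terms of $R$ obey the same bound. This follows from \eqref{lip},
$|\Delta\sigma^j-\delta\sigma^j|\le C|\xi|$ and $|G|\le CKM^k$. Using Taylor's
formula for $\Psi$ as well, we get
\begin{equation}\label{dom}
|R|\le CKw,\quad|S|\le Cw',\qquad\text{where}\quad
w=M^k(|\xi|^2+|\xi|1_I),\quad w'=M^k|\xi(\tau)|^2.
\end{equation}
By \eqref{mom}, Lemma \ref{L1} and the Cauchy--Schwarz inequality,
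\begin{equation}\label{w}
\E\int_0^Tw^2dt+\E(w')^2
\le C\,\E\Big[M^{2k}\big(\sup_t|\xi|^4+\varepsilon\sup_t|\xi|^2\big)\Big]
\le C\varepsilon^2.
\end{equation}

\emph{Step 3: the remainders are $o(\varepsilon)$.} If the lemma failed, it
would fail along a sequence $(u_i,I_i)$ whose sizes satisfy
$\sum_i\varepsilon_i<\infty$. Along such a sequence, almost every $t$ lies in
only finitely many $I_i$. Also $\sup_t|\xi_i|\to0$ almost surely, because
$\E\sum_i\sup_t|\xi_i|^2<\infty$. Hence \eqref{key} gives $R_i/w_i\to0$ almost
everywhere, and Taylor's formula gives $S_i/w_i'\to0$ almost surely (with
$0/0=0$). By \eqref{dom} these ratios are dominated by $CK$ and $C$, so they
tend to zero in $L^2$. The Cauchy--Schwarz inequality and \eqref{w} yield
\[
\E\int_0^T|R_i|\,dt+\E|S_i|
\le C\varepsilon_i\big(\|R_i/w_i\|_{L^2}+\|S_i/w_i'\|_{L^2}\big)
=o(\varepsilon_i).
\]
In view of \eqref{exact}, this proves the lemma.
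\end{proof}

To finish, we cut $[0,T]$ into equal intervals, a device familiar from the
method of successive approximations (cf.\ \cite{JX}).

\begin{proof}[Proof of Theorem \ref{T1}]
Let $u\in\cU$. Split $[0,T]$ into $N$ intervals of equal length, and let $u_l$
equal $u$ on the $l$th interval and $\bar u$ elsewhere. By optimality and
Lemma \ref{L2},
\[
0\le\sum_{l=1}^N\big[J(u_l)-J(\bar u)\big]
=-\E\int_0^Th(t,u(t))\,dt+N\,o(1/N).
\]
Letting $N\to\infty$, we obtain
\begin{equation}\label{int}
\E\int_0^Th(t,u(t))\,dt\le0\qquad\text{for all }u\in\cU.
\end{equation}
Given $v\in U$, take $u(t)=v$ where $h(t,v)>0$ and $u(t)=\bar u(t)$ elsewhere.
Then \eqref{int} reads $\E\int_0^Th(t,v)^+dt\le0$, so $h(t,v)\le0$ almost
everywhere. Apply this to a countable dense subset of $U$. Since $h$ is
continuous in $v$, \eqref{mp} follows.
\end{proof}

\section{Maximum principle under constraints}

We now minimise $J_0(u)=\E\int_0^Tf(X^u(t),u(t))\,dt$ over the controls
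$u\in\cU$ that satisfy
\begin{equation}\label{con}
\E\Psi_i(X^u(\tau))\ge0,\qquad i=1,\dots,L.
\end{equation}
In \cite{Y} constraints are handled by Ekeland's principle and a passage to
the limit in the adjoint equations. With Lemma \ref{L2} we can instead use the
classical convexity and separation argument of deterministic control (see
Halkin \cite{H}). It rests on Lyapunov's convexity theorem
\cite[Theorem 5.5]{R}, in the following form.

\begin{lemma}\label{L3}
If $a:[0,T]\to\R^l$ is integrable and $0\le\lambda\le1$, there is a Borel set
$I\subset[0,T]$ of measure $\lambda T$ with
$\int_Ia\,dt=\lambda\int_0^Ta\,dt$.
\end{lemma}

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with each $\Psi_i$ in
place of $\Psi$, and that $\bar u$ minimises $J_0$ subject to \eqref{con}.
Then there are numbers $\beta^0\ge0$ and $\beta^1,\dots,\beta^L\le0$ with
\[
\sum_{i=0}^L|\beta^i|^2=1,\qquad
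\beta^i\,\E\Psi_i(\bar X(\tau))=0\quad(1\le i\le L),
\]
such that \eqref{mp} holds outside one null set when $H$, the adjoint
equations and $h$ are formed with $(\beta^0f,\sum_{i\ge1}\beta^i\Psi_i)$ in
place of $(f,\Psi)$.
\end{theorem}

\begin{proof}
For $i\ge1$ put $J_i(u)=-\E\Psi_i(X^u(\tau))$. Let $h_0$ and $h_i$ be the
functions \eqref{h} for the data $(f,0)$ and $(0,-\Psi_i)$. Set
\[
A=\{0\}\cup\{i\ge1:J_i(\bar u)=0\},\qquad
a^u(t)=\big(\E h_i(t,u(t))\big)_{i\in A},
\]
and let $D\subset\R^A$ be the set of all vectors $\int_0^Ta^u\,dt$ with
$u\in\cU$. The set $D$ is convex: apply Lemma \ref{L3} to $a^u-a^{u'}$, and use
the control equal to $u$ on $I$ and to $u'$ off $I$.

Suppose that some $z=\int_0^Ta^u\,dt$ lies in $(0,\infty)^A$. Choose $I$ by
Lemma \ref{L3} for $a^u$ and $\lambda$, and let $u^\lambda$ equal $u$ on $I$
and $\bar u$ off $I$. As $\lambda\downarrow0$, Lemma \ref{L2} gives
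\[
J_i(u^\lambda)=J_i(\bar u)-\lambda z_i+o(\lambda)\quad(i\in A),\qquad
J_i(u^\lambda)\to J_i(\bar u)<0\quad(i\notin A).
\]
For small $\lambda$, the control $u^\lambda$ satisfies \eqref{con} and costs
less than $\bar u$, which is impossible.

So $D$ can be separated from $(0,\infty)^A$. That is, there is a unit vector
$\mu\in[0,\infty)^A$ with $\ip{\mu}{z}\le0$ for all $z\in D$. Put $\mu_i=0$
for $i\notin A$, and let $\beta^0=\mu_0$ and $\beta^i=-\mu_i$ for $i\ge1$. The
adjoint processes, and hence $h$, depend linearly on $(f,\Psi)$. Thus the
function $h$ in the statement is $\sum_i\mu_ih_i$, and it satisfies
\eqref{int}. As shown above, \eqref{int} implies \eqref{mp}.
\end{proof}

Take the stopping time $\tau^n$, $L=n$ and $\Psi_i=\Psi1_{A_i}$. Then
\eqref{con} consists of the constraints penalised in the proof of
\cite[Theorem 4.2]{Y}, and we recover the conclusion of that theorem for them.
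The single constraint $\E\Psi(X^u(\tau^n))\ge0$, which is the one displayed in
\cite{Y}, is the case $L=1$. In that case one multiplier serves all grid
points, and the slackness condition concerns the whole sum rather than its
separate terms.

We end with the example announced in Remark \ref{rem}. It has no constraints
and satisfies all the printed hypotheses of \cite[Theorem 3.1]{Y}, but the
conclusion of that theorem fails.

\begin{example}\label{ex}
Let $\tau=T=2$, so that $\tau^n=\tau$, and let $d=1$ and $U=\{0,1\}$. Choose
smooth functions $\alpha_1$ and $\alpha_2$ with compact supports in $(0,1)$
and $(1,2)$ respectively, and with $\int\alpha_i^2=1$. The state
$(\Theta,Y,Z)$ starts at $0$ and solves
\[
d\Theta=dt,\qquad dY=u\,\alpha_1(\Theta)\,dW,\qquad dZ=\alpha_2(\Theta)\,dW.
\]
Let $\Phi$ be the standard normal distribution function. Let $\chi:\R\to[0,1]$
be smooth, equal to $0$ near $0$ and equal to $1$ outside $(-1,1)$. Put
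\[
f(\theta,y,z,u)=-\tfrac18u\,\alpha_1(\theta)^2\cos y,\qquad
\Psi(\theta,y,z)=\Phi(z)\,\chi\big(y/\Phi(z)\big).
\]
All the data are smooth in the state, bounded and Lipschitz. For $\Psi$, note
that with $r=y/\Phi(z)$ the derivatives $\Psi_y=\chi'(r)$ and
$\Psi_z=\Phi'(z)(\chi(r)-r\chi'(r))$ are bounded. However,
$\Psi_{yy}=\chi''(r)/\Phi(z)$ does not have polynomial growth.

For any control, $Y(2)=Y(1)$ is $\cF_1$-measurable, while $\Phi(Z(2))$ is
uniform on $(0,1)$ and independent of $\cF_1$. The expected terminal cost is
therefore at least
\[
\E\int_0^{|Y(2)|\wedge1}s\,ds=\tfrac12\E\big[Y(2)^2\wedge1\big].
\]
By It\^o's formula and $u^2=u$, the expected running cost is
$-\frac14\E[1-\cos Y(2)]$. Since $1-\cos y\le2(y^2\wedge1)$, we have
$J(u)\ge0=J(0)$. Thus $\bar u=0$ is optimal.

Under this control $Y=0$, the function $\Psi$ vanishes near the terminal
state, and $f(\cdot,0)=0$. So the unique square-integrable solutions of the
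adjoint equations are $(p,q)=0$ and $(P,Q)=0$. It follows that
$h(t,1)=\alpha_1(t)^2/8$, which is positive on an interval. Hence \eqref{mp}
fails.
\end{example}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, the maximum principle follows from
the two relations \eqref{key}, one application of It\^o's formula and the basic
stability estimate for the state. A cost paid at a given stopping time adds one
jump to each adjoint process and does not affect the rest of the argument. The
same proof therefore covers the discretised problem of \cite{Y} and the
original problem that it approximates. Inequality constraints in expectation
need only a further separation argument in finite dimensions.

\end{document}
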